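# Tight Lower Bounds for Value-Update Rules That Never Lower a Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Uninformed real-time search with lookahead one moves to a neighbor of smallest value. It then revises the value of the state it leaves, using only these two values. Koenig and Szymanski showed that the choice of this value-update rule can decide between exponential and quadratic performance in undirected domains. We ask how much further a good choice can go. Our lower bounds hold for every deterministic rule that never lowers a value. In *every* connected four-neighbor gridworld made of aligned 2×2 blocks, with $n$ cells and diameter $d$, each such rule needs at least $n(d-6)/16$ actions for the worst start, goal and tie breaking. Learning Real-Time A\* needs at most $nd$, so in each of these gridworlds it is optimal among such rules up to a constant factor. We also construct planar domains of maximum degree three in which all such rules need $n^2/12$ actions when ties are broken by a fixed order of the states. The restriction on the rules is necessary: we give a rule that lowers values and needs fewer than $4n$ actions in every connected undirected domain.

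---

A real-time search method stores a value in each state and uses the nearby values to choose its next action. Koenig and Szymanski (1999) isolated the part played by the rule that updates these values. They fixed the greedy procedure of Figure 1 and varied only the rule. Node Counting can need $n^{\Omega(\sqrt n)}$ actions on undirected trees with $n$ states. Learning Real-Time A\* (LRTA\*) (Korf 1990) needs $O(n^2)$, and the rules of Thrun (1992) and Wagner *et al.* (1997) are polynomial as well. Depth-first search, however, needs only $2n$ actions in undirected domains. Can some other value-update rule close the remaining gap?

We show that no deterministic rule can do so if it never lowers a value, a property shared by all four rules above. We assume nothing else about the rule, not even monotonicity, continuity or computability. Our main result is a worst-case lower bound of order $nd$ in every gridworld made of 2×2 blocks, where $d$ is the diameter. It matches the guarantee of LRTA\* domain by domain. A second construction gives a quadratic bound with fixed tie breaking. Finally, we show that the same procedure becomes linear in undirected domains under a rule that does lower values.

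The earlier lower bounds that we know for this procedure concern particular rules. Quadratic examples are known for LRTA\* (Koenig and Simmons 1996; Koenig *et al.* 2001) and, with maximum degree three, for Node Counting (Akash *et al.* 2017). Sturtevant and Bulitko (2014) proved superlinear bounds for LRTA\* with heuristics under unfavorable tie breaking. Closest in spirit is the work of Menc *et al.* (2017), whose time bounds hold for all memoryless agents that read only the current vertex. Their bounds do not carry over to agents that see neighboring values: their agents need quadratic time on a path, where LRTA\* is linear. Böckenhauer *et al.* (2023) and Takahashi *et al.* (2025) studied memoryless agents that read the labels of all neighbors and may move to any label. They bounded the number of labels needed, and depth-first search is available in their model.

```
Set u(s) := 0 for every state s, and place the agent in the start state.
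While the current state s is not a goal:
    choose a successor s' of s with smallest u(s');
    set u(s) := f(u(s), u(s'));
    move to s'.
```

Figure 1: Greedy Search with Value-Update Rule $f$

## Notation

A domain is a finite graph with $n$ vertices, called states, together with a start state and at least one goal state. An action moves the agent along one edge. We write $gd(s)$ for the distance from $s$ to the nearest goal. In an undirected domain, $d$ is the diameter and $N[s]$ consists of $s$ and its neighbors.

A *run* is an execution of Figure 1 with some resolution of the ties. Its *length* is its number of actions, which is infinite if no goal is reached. For a connected undirected graph, $T_f$ denotes the supremum of the run lengths of rule $f$ over all starts, goals and resolutions of ties. Thus $T_f$ is the worst-case time to visit all states.

## Cumulative Rules and LRTA\*

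A *value-update rule* is any function $f:\mathbb R^2\to\mathbb R$. We call it *cumulative* if no update in any run makes a value smaller. The rules compared by Koenig and Szymanski are the following.

| Method | $f(x,y)$ |
|---|---|
| Node Counting | $1+x$ |
| LRTA\* | $1+y$ |
| (Wagner *et al.* 1997) | $1+x$ if $x\le y$, otherwise $x$ |
| (Thrun 1992) | $1+\max(x,y)$ |

Every rule with $f(x,y)\ge x$ is cumulative. So is every rule that is nondecreasing in both arguments and has $f(0,0)\ge0$. To see this, suppose that no value has decreased so far. The first update of a state writes at least $f(0,0)$. A later update has arguments at least as large as those of the previous update of that state, so it writes at least as much. Hence all four rules are cumulative.

We use the known fact that every run of LRTA\* has length at most

$$\sum_s gd(s),\tag{1}$$

which is at most $nd$ in an undirected domain (Koenig and Simmons 1995, 1996). We recall the argument because we need it again later. By induction, $u(s)\le gd(s)$ at all times. The sum of the values of all states other than the current one starts at zero. A move from $s$ to $s'$ changes it by $(1+u(s'))-u(s')=1$, which gives (1).

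## Assumptions

Every action changes the state, and a goal can be reached from every state. Domains are connected and undirected, except in the second part of Theorem 3. As in Figure 1, the agent carries no memory, recognizes a goal only on entering it, and applies the same deterministic rule everywhere.

## Performance of Cumulative Rules

We know almost nothing about the values that an arbitrary rule produces, but we do know that equal inputs give equal outputs. Define

$$c_0=0,\qquad c_{j+1}=f(c_j,c_j).$$

An agent that follows a simple path whose states all have value $c_j$ leaves the value $c_{j+1}$ behind it. A flat region that is swept once is therefore flat again, except for the last state of the sweep.

Like Koenig and Szymanski, we divide a run into passes. Each of our passes sweeps a flat region and ends in a dead end. We cannot predict the values that the rule writes while it leaves the dead end, but the following lemma confines them to a few states. The next pass sweeps a slightly smaller region that avoids these states.

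**Lemma 1** *Let the rule be cumulative. Suppose that the agent is in state $z$, all neighbors of $z$ have value $c$, all states at distance two from $z$ have value at least $c$, and $N[z]$ contains no goal. Define the* turn *as the part of the run from now through the first action that departs from $z$ and leaves $u(z)\ge c$.*

*(a) However ties are broken, either the run is infinite, or the turn ends in a neighbor of $z$ with all values in $N[z]$ at least $c$ and all other values unchanged.*

*(b) If some resolution of ties ends the turn, then ties can be resolved so that it ends in any prescribed neighbor of $z$.*

**Proof:** All states at distance one or two from $z$ keep values of at least $c$. While $u(z)<c$, the state $z$ is therefore the only choice at each of its neighbors. So the agent alternates between $z$ and its neighbors during the turn, which gives (a).

The choices and updates during the turn depend only on the values in $N[z]$, and the neighbors of $z$ start with equal values. Permuting these neighbors thus maps a legal turn to a legal turn, which gives (b). ■

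**Gridworlds.** A *block* is a set of cells $\{2a,2a+1\}\times\{2b,2b+1\}$ with integers $a,b$. A *block gridworld* is a finite connected union of blocks. Its states are the cells, and two cells are adjacent if they share a side. Any connected grid map becomes a block gridworld when its resolution is doubled. Two blocks are adjacent if they share a side, and *block distance* refers to this adjacency.

**Theorem 1** *In every block gridworld with $n$ cells and diameter $d$, every cumulative rule $f$ satisfies*

$$T_f\ \ge\ \frac{n(d-6)}{16}.$$

Our sweeps are adapted from the spanning-tree tours of Gabriely and Rimon (2001), which we recall. A *side* of a block is one of the four edges between its cells.

**Lemma 2** *The cells of a connected set $U$ of blocks have a Hamiltonian cycle that contains every side not facing another block of $U$.*

**Proof:** Start with the four-cycle in each block. For each edge of a spanning tree of $U$, replace the two sides that face each other with the two edges that join the two blocks. Each replacement merges two different cycles. ■

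Fix a shortest path of blocks $B_0,\dots,B_L$ with $L\ge2$. For $0\le i\le L$, consider the blocks at block distance at least $i$ from $B_0$, and let $K_i$ be their connected component that contains $B_L$. Then $K_0\supseteq K_1\supseteq\dots\supseteq K_L$ and $B_i\in K_i$. Moreover,

$$\text{every block adjacent to a block of }K_{i+1}\text{ lies in }K_i.\tag{2}$$

**Lemma 3** *For $1\le i<L$, there are a set $V_i$ of blocks and a Hamiltonian path $\Pi_i$ of its cells such that:*

*(a) $V_i$ contains $K_{i+1}$ and all blocks adjacent to $B_{i+1}$;*

*(b) $V_i\subseteq K_{i-1}\setminus\{B_{i-1}\}$;*

*(c) the first cell of $\Pi_i$ has a neighbor $x_i$ in $B_{i-1}$;*

*(d) the last cell $z_i$ of $\Pi_i$ lies in $B_{i+1}$, and all cells within distance two of $z_i$ lie on $\Pi_i$.*

**Proof:** Rotate and reflect the gridworld so that $B_{i+1}$ is east of $B_i$, and $B_{i-1}$ is west or north of $B_i$. Let $U$ consist of $K_{i+1}$ and the blocks other than $B_i$ that are adjacent to $B_{i+1}$. This set is connected and does not contain $B_i$. By Lemma 2, it has a Hamiltonian cycle through the west side of $B_{i+1}$. Deleting that side leaves a Hamiltonian path $P$ from the northwest cell of $B_{i+1}$ to its southwest cell $z_i$.

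Let $D$ be the block south of $B_i$, if there is one. Let $V_i$ consist of $U$, $B_i$ and, if it exists, $D$. The path $\Pi_i$ visits the cells of $B_i$ in the order 1, 2, 3, 4 of Figure 2 and then follows $P$ from cell 5. If $D$ exists and is not in $U$, the step from 2 to 3 is replaced with a detour through the four cells of $D$.

```
     B(i)     B(i+1)
   +-------+-------+
   | 1   4 | 5   . |
   | 2   3 | z   . |
   +-------+-------+
   | .   . |
   | .   . |  D
   +-------+
```

Figure 2: The Beginning and End of $\Pi_i$

Property (a) holds by definition. By (2), $U\cup\{B_i\}\subseteq K_i$ and $D\in K_{i-1}$. Since $B_{i-1}\notin K_i$ and $B_{i-1}\ne D$, we get (b). Cell 1 lies on both the west and the north side of $B_i$, which gives (c). A cell within distance two of $z_i$ lies in $B_{i+1}$, in a block adjacent to it, or in $D$, which gives (d). ■

**Lemma 4** *For every cumulative rule, some run with its start and its only goal in $B_0$ has length at least $\sum_{i=2}^{L}|K_i|$.*

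**Proof:** Start in $x_1$, and let the goal be any other cell of $B_0$. By Lemma 3(b), no $V_i$ contains $B_0$. We may assume that all runs are finite, since otherwise we are done. We prove the following claim by induction on $j\ge1$, as long as $i=4j-3<L$:

> Ties can be resolved so that the agent traverses $\Pi_1,\Pi_5,\dots,\Pi_i$ in this order and, when it completes $\Pi_i$, all cells of $\Pi_i$ other than $z_i$ have value $c_j$.

For $j=1$, the agent moves from $x_1$ along $\Pi_1$. Each move is legal because it enters a cell of value zero and no value is negative. Each update writes $c_1$.

Now assume the claim for $j$, and let $i+4<L$. Let $Q$ be a shortest path from $z_i$ to $x_{i+4}$ within the cells of $B_{i+1}$, $B_{i+2}$ and $B_{i+3}$. Only its first two cells lie in $N[z_i]$. By Lemma 3(d), Lemma 1 applies at $z_i$ with $c=c_j$. Let the turn end in the second cell of $Q$. All cells of $V_i$ now have value at least $c_j$, with equality outside $N[z_i]$.

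Let $R$ consist of $Q$ from its second cell onward, followed by $\Pi_{i+4}$. It has three properties.

1. *$R$ is a simple path, and only its first cell lies in $N[z_i]$.* By Lemma 3(b), the blocks of $V_{i+4}$ differ from $B_{i+3}$ and have block distance at least $i+3$ from $B_0$. So they avoid $Q$. They also avoid $N[z_i]$, whose cells lie in blocks at block distance at most $i+2$.

2. *All cells of $R$, and all their neighbors, lie in $V_i$.* Each cell of $R$ lies in $B_{i+1}$ or in a block of $K_{i+2}$. The property follows from (2) and Lemma 3(a).

3. *All cells of $R$ except possibly the first have value exactly $c_j$.* This follows from the first two properties.

At each step along $R$, the next cell therefore still has value $c_j$, and no neighbor has a smaller value. Thus the agent can follow $R$. Each cell of $\Pi_{i+4}$ except the last receives the value $f(c_j,c_j)=c_{j+1}$. This proves the claim.

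The agent enters at least $4|K_{i+1}|$ cells when it traverses $\Pi_i$. This number is at least $|K_{i+1}|+\dots+|K_{i+4}|$, where terms with an index above $L$ are omitted. Summing over $i=1,5,9,\dots$ gives the lemma. ■

The sets $K_i$ can be small, because a ball around $B_0$ may separate $B_L$ from most of the gridworld. In that case we work from the other end.

**Proof of Theorem 1:** Assume $d>6$, and choose $B_0$ and $B_L$ at maximum block distance $L$. Two actions move the agent to the corresponding cell of an adjacent block, and two actions suffice within a block. Hence $d\le2L+2$.

Define $K'_i$ in the same way as $K_i$, but for the reversed path $B_L,\dots,B_0$. For $2\le i\le L-1$, let $X$ be the ball of blocks of radius $i-1$ around $B_0$, and let $Y$ be the ball of radius $L-i$ around $B_L$. These balls are connected and disjoint. From any block, follow a path until it first meets $X\cup Y$. If it meets $Y$, the block lies in $K_i$. If it meets $X$, the block lies in $K'_{L+1-i}$. Therefore

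$$|K_i|+|K'_{L+1-i}|\ge n/4 .$$

Summing over these $i$ and applying Lemma 4 in both directions gives

$$2T_f\ \ge\ (L-2)\frac n4\ \ge\ \frac{n(d-6)}{8}.\qquad■$$

For example, in an obstacle-free square grid of even side length, every cumulative rule has $T_f\ge n^{3/2}/8-n/2$, while LRTA\* has $T_f\le2n^{3/2}$. Some assumption on the width of the gridworld is needed, since LRTA\* is linear in a straight corridor of width one.

More memory in the states does not help. Let each state hold an arbitrary record, initially the same everywhere, and let $f$ map the records of $s$ and $s'$ to a new record for $s$. Let $u(s)$ be a function of the record that never decreases during a run. The proof of Theorem 1 then applies with the $c_j$ read as records. This covers, for instance, rules whose increments depend on a separate visit count.

**Fixed tie breaking.** Theorem 1 lets the resolution of a tie depend on the history of the run. An implementation is more likely to prefer the successor that comes first in some fixed order. In our next example, one graph and one order defeat all cumulative rules at once.

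For $m\ge1$, the graph $G_m$ has levels $j=1,\dots,m$, one of which is shown in Figure 3. Level $j$ consists of a five-cycle $p_j,q_j,z_j,r_j,e_j$ and a state $t_j$ adjacent to $q_j$. There are three more states: the start $e_0$, the only goal $t_0$, and $t_{m+1}$. The remaining edges are $e_{j-1}p_j$ for $1\le j\le m$, the edges of the path $t_0,t_1,\dots,t_{m+1}$, and $t_{m+1}e_m$. The graph is planar, has maximum degree three, and has $n=6m+3$ states.

```
t(j-1) ------------ t(j) ------------------------------ t(j+1)
                     |
e(j-1) --- p(j) --- q(j) --- z(j) --- r(j) --- e(j) --- p(j+1)
            |                                   |
            +-----------------------------------+
```

Figure 3: Level $j$ of $G_m$ and Its Neighbors ($j<m$)

Ties go to the state that appears first in the list

$$r_m,p_m,r_{m-1},p_{m-1},\dots,r_1,p_1,\quad t_{m+1},\dots,t_0,\quad q_m,\dots,q_1,\quad e_m,\dots,e_0,\quad z_m,\dots,z_1 .$$

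**Theorem 2** *With this tie breaking, the run of every cumulative rule on $G_m$ has length at least $n^2/12$.*

**Proof:** Assume that the run is finite. We show that, for $j=1,\dots,m$, it reaches the following situation, in which pass $j$ begins:

> The agent is in $e_{j-1}$. The states $e_{j-1}$, $t_{j-1}$, $t_{m+1}$ and all states of levels $j,\dots,m$ have value $c_{j-1}$. No neighbor of $e_{j-1}$ has a smaller value.

This holds initially for $j=1$. Suppose that it holds for $j$. The agent moves to $p_j$, which precedes the other neighbors of $e_{j-1}$ in the list. The update writes $c_j$, so $c_j\ge c_{j-1}$. If equality held, the agent would alternate between $p_j$ and $q_j$ forever without changing a value. Hence $c_j>c_{j-1}$.

We claim that the agent follows the simple path

$$e_{j-1},\ p_j,\ q_j,\ t_j,\ t_{j+1},\dots,t_{m+1},\quad (e_i,r_i,z_i,q_i,p_i)_{i=m,m-1,\dots,j+1},\quad e_j,\ r_j,\ z_j .$$

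At each state after $e_{j-1}$ and before $z_j$, the neighbors already left during this pass have value $c_j$, and the other neighbors have value $c_{j-1}$. The following table lists all ties that arise. Every other move is forced.

| Current state | Chosen | Rejected |
|---|---|---|
| $p_j$ | $q_j$ | $e_j$ |
| $q_j$ | $t_j$ | $z_j$ |
| $t_j$ | $t_{j+1}$ | $t_{j-1}$ |
| $t_i$ for $j<i\le m$ | $t_{i+1}$ | $q_i$ |
| $e_i$ for $j\le i\le m$ | $r_i$ | $p_i$ |

In each row the chosen state comes earlier in the list, which proves the claim. The pass has $6(m-j+1)+1$ actions and gives the value $c_j$ to all of its states except $z_j$.

Now let $j<m$. The states at distance two from $z_j$ are $p_j$, $t_j$ and $e_j$, so Lemma 1(a) applies with $c=c_j$. The turn ends in $r_j$ or in $q_j$, depending on the rule.

- From $r_j$, the agent moves to $e_j$, which has value $c_j$ and precedes $z_j$.
- From $q_j$, it moves to $p_j$, which has value $c_j$ and precedes $t_j$ and $z_j$. Suppose that $q_j$ has value $c_j$ after this move. Then it also had this value before, so $f(c_j,c_j)=c_j$, and the agent alternates between $p_j$ and $q_j$ forever. Hence $u(q_j)>c_j$. The agent now faces a tie between $e_j$ and $e_{j-1}$ and moves to $e_j$.

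In both cases, the agent is in $e_j$, and $p_j$ and $r_j$ have values of at least $c_j$. The states $e_j$, $t_j$, $t_{m+1}$ and those of levels $j+1,\dots,m$ still have value $c_j$. Thus pass $j+1$ begins.

The $m$ passes contain $3m^2+4m$ actions. This is at least $3m^2+3m+3/4=n^2/12$. ■

## Comparison of a Non-Cumulative Rule with LRTA\*

One might suspect that these bounds are inherent in Figure 1. Whenever the agent moves from a newly discovered state to an unvisited one, the rule sees only the pair $(0,0)$. It therefore seems unable to record the order of discovery, which backtracking requires.

A rule that lowers values can get around this. It gives the state being left a negative value, which forces the agent to return at once. In returning, the new state reads the value of its predecessor. The following rule uses such a handshake to label the $k$th state of a depth-first search path with $1/k$. The first applicable line is used.

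| Line | Condition | Handshake Rule $f(x,y)$ |
|---|---|---|
| 1 | $y>0$ or $x>1$ | $1+\max(1,y)$ |
| 2 | $x=0,\ y=0$ | $-1$ |
| 3 | $x=0,\ y<0$ | $y/(1-y)$ |
| 4 | $x\ne0,\ y=0$ | $-\lvert x\rvert$ |
| 5 | $x\ne0,\ y<0$ | $\lvert x\rvert$ |

Memoryless depth-first search with depth labels appears in (Böckenhauer *et al.* 2023), and stepping to a neighbor and back to exchange information appears in (Takahashi *et al.* 2025). What we add is that both can be carried out when the agent must move greedily and the update reads only two values.

**Theorem 3** *For every resolution of ties, the Handshake Rule executes fewer than $4n$ actions in every connected undirected domain. It executes at most $3n+\sum_s gd(s)$ actions in every directed domain in which each action changes the state and a goal can be reached from each state.*

**Proof:** Consider an undirected domain first. We divide the run into rounds and maintain the following invariant between rounds:

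> There is a simple path $s_1,\dots,s_k$ from the start to the current state with $u(s_i)=1/i$ for $i<k$ and $|u(s_k)|=1/k$. Every other visited state has value 2 and no unvisited neighbor. Unvisited states have value 0.

The only exception is the first round, which begins with $k=1$ and $u(s_1)=0$.

If $s_k$ has an unvisited neighbor, the agent moves to such a neighbor $t$, and Line 2 or 4 sets $u(s_k)=-1/k$. If $t$ is a goal, the run ends. Otherwise, $s_k$ is the only neighbor of $t$ with a negative value. The agent returns to it, and Line 3 sets $u(t)=-1/(k+1)$. Now $t$ is the only neighbor of $s_k$ with a negative value. The agent moves to $t$, and Line 5 sets $u(s_k)=1/k$. After these three actions, the invariant holds with $s_{k+1}=t$.

If $s_k$ has no unvisited neighbor, then $k>1$, since otherwise all states, including a goal, would have been visited. The unique neighbor of smallest value is $s_{k-1}$. The agent moves there, and Line 1 sets $u(s_k)=2$. After this one action, the invariant holds for the shorter path.

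Each state is added to the path at most once and removed at most once, and no action is charged to the start. This gives fewer than $4n$ actions.

Now consider a directed domain. The rule never writes 0. Thus an action with $y=0$ enters a state for the first time, and an action with $x=0$ leaves a state for the first time. There are at most $n$ actions of each kind, and only they can write negative values. An action with $y<0$ enters a state with a negative value, and the next action overwrites that value. So there are at most $2n$ actions with $y<0$. Consequently, at most $3n$ actions use Lines 2–5.

To count the other actions, let $h(s)=\max(u(s),1)-1$. By induction, all values are at least $-1$, so Lines 2–5 write values in $[-1,1]$. When they are used on a move from $s$ to $s'$, we therefore have $h(s)=h(s')=0$ afterwards. Line 1 sets $h(s)=1+h(s')$, and $s'$ minimizes $h$ among the successors of $s$. It follows by induction that $h\le gd$ at all times. The sum of $h$ over all states other than the current one increases by one under Line 1 and is unchanged otherwise. Hence Line 1 is used at most $\sum_s gd(s)$ times. ■

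The Handshake Rule thus keeps guarantee (1) of LRTA\* up to an additive $3n$, and it is linear in undirected domains. Each of its values can be stored in $O(\log n)$ bits. Since visiting all states takes at least $n-1$ actions, we obtain the following orders for $T_f$.

| Rule | Each block gridworld with $d>6$ | Worst undirected graph with $n$ states |
|---|---|---|
| Every cumulative rule | $\Omega(nd)$ | $\Omega(n^2)$ |
| LRTA\* | $\Theta(nd)$ | $\Theta(n^2)$ |
| Handshake Rule | $\Theta(n)$ | $\Theta(n)$ |

For values of $n$ not of the form $6m+3$, the last column uses $G_m$ with up to five extra states attached behind the goal.

## Conclusion

We determined, up to constant factors, the best worst-case performance that a deterministic value-update rule can give the procedure of Figure 1 in undirected domains. For rules that never lower a value it is quadratic, even with fixed tie breaking. Among these rules, LRTA\* is within a factor of $16d/(d-6)$ of the best in every block gridworld of diameter $d>6$. For unrestricted rules it is linear. Replacing Node Counting with LRTA\* therefore already achieves the best worst-case order available to cumulative rules, and a further asymptotic gain requires lowering values or changing the procedure.

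Our lower bounds say nothing about expected performance under random tie breaking or randomized updates. We also leave open whether a linear rule exists that lowers values but keeps them positive, so that the agent always prefers unvisited states.
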